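# Worst-Case Optimal and Near-Optimal Tap Orders for Leakage-Based Adaptive Filters

Claude

*Autonomous unpublished manuscript*

*Abstract*—The circular-leaky LMS algorithm of Nascimento and Sayed prevents weight drift by applying leakage to one of its $M$ taps per iteration, in circular order. This paper asks whether that order is the right one. Orders are fixed in advance and compared by the worst-case decay of the error recursion with the leakage switched on. The normalized leakage $a$ and step size $b$ are assumed to satisfy $a+b\le1$. For unstructured regressors, we find the exact decay rate of the circular order and prove that no order does better. On a tapped delay line the conclusion is reversed. The circular order has a half-life of order $M/a+bM^2$, and no repeated permutation gets below order $\sqrt{b/a}\,M^{3/2}$. Yet alternating the circular sweep with one suitable fixed permutation gives $O(M/a+bM\ln^2M)$, and most permutations are suitable. For a line that takes in $s$ samples per iteration, the same order gives $O(M/a+bsM\ln^2M)$, which is optimal up to the logarithmic factor.

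*Index Terms*—Adaptive algorithm, leakage, scheduling, tapped delay line, weight drift, worst-case analysis.

## I. INTRODUCTION

Leakage is the standard remedy for the drift of the least-mean-squares (LMS) algorithm under poor excitation, as occurs in fractionally spaced equalizers [1], [2]. Leaking every tap at every iteration adds computation and biases the estimates. The circular-leaky algorithm [3] avoids both drawbacks. It inspects one tap per iteration and shrinks it only if it is large. In [3], the taps are inspected in the order $0,1,\dots,M-1,0,1,\dots$, and boundedness is proved under a sufficient condition described there as conservative.

The purpose of this paper is to determine the best order. The question arises because the LMS update can move weight from one tap to another. An input may therefore keep a large weight vector away from whichever tap is inspected next.

The answer depends on the structure of the regressors. If they are unstructured, the circular order is exactly optimal. If they come from a delay line, a second, scrambled sweep reduces the worst-case half-life from quadratic to nearly linear in $M$. Table I summarizes the results.

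**TABLE I.** Worst-case half-life for $a+b\le1$, up to absolute constants. The last row holds for all but a fraction $1/M$ of the scrambling permutations.

| Order | Tapped delay line | Unstructured regressors |
|---|---|---|
| Any | $\gtrsim M/a$ | $\gtrsim M/a+bM^2$ |
| Circular | $\asymp M/a+bM^2$ | $\asymp M/a+bM^2$, optimal rate |
| Repeated permutation | $\gtrsim \sqrt{b/a}\,M^{3/2}$ | same as circular |
| Scrambled, period $2M$ | $\lesssim M/a+bM\ln^2M$ | $\asymp M/a+bM^2$ |

We know of no earlier comparison of leakage orders. The closest work concerns the order of *updates*. Random selection removes instabilities of sequential partial-update LMS [4], and cyclic coordinate descent can be far slower than its randomized version [5]. Oswald and Zhou [6] show that relaxation methods admit a good fixed order, which depends on the system being solved. Here one order must serve all inputs, including those that are constructed from it. Worst-case rates under persistent excitation are studied in [7]. As in [6] and [7], our slow solutions come from slow rotation.

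The paper is organized as follows. Section II defines the algorithms. Section III gives an example and relates the half-life to the size of the weights. Sections IV and V contain the main results, and Section VI discusses design. The longer proofs are in the appendices.

## II. MODELS AND ALGORITHM DEFINITIONS

The data satisfy
$$y_k=x_k^Tw_*+v_k,\qquad \|x_k\|^2\le\beta,\qquad |v_k|\le v_{\max},$$
where $w_*,x_k\in\mathbb R^M$ and $M\ge2$. Taps are numbered $0,\dots,M-1$. We write $w(j)$ for an entry of $w$, $e_j$ for a basis vector, and $\|\cdot\|$ for the Euclidean or spectral norm. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only.

*Single-Tap Leakage:* An *order* is any deterministic sequence of taps $\sigma=(\sigma_k)_{k\ge0}$. The corresponding algorithm is
$$w_{k+1}=w_k-\mu\,\alpha_c\big(w_k(\sigma_k)\big)\,w_k(\sigma_k)\,e_{\sigma_k}+\mu x_k(y_k-x_k^Tw_k)+\delta_k. \tag{1}$$
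The term $\delta_k$, with $\|\delta_k\|\le\delta_{\max}$, models finite-precision errors. As in [3], the function $\alpha_c$ takes values in $[0,\alpha_0]$, vanishes on $[-C_1,C_1]$, and equals $\alpha_0$ outside $(-C_2,C_2)$, where $\|w_*\|_\infty\le C_1<C_2$.

A *sweep* is a run of $M$ iterations that visits each tap once. Let $\tau$ be a permutation of $\{0,\dots,M-1\}$. We single out three orders.

- *Circular:* $\sigma^c_k=k\bmod M$. This is the algorithm of [3].
- *Repeated permutation:* the period is $M$, and $\sigma_{\tau(j)}=j$.
- *Scrambled:* the period is $2M$, and $\sigma^\tau_j=\sigma^\tau_{M+\tau(j)}=j$.

*Regressor Classes:* Put $a=\mu\alpha_0$, $b=\mu\beta$, and $r_k=\sqrt\mu\,x_k$. We assume throughout that
$$a>0,\qquad b>0,\qquad a+b\le1. \tag{2}$$
For an integer $1\le s\le M$, the class $\mathcal R_s$ consists of the sequences with $\|r_k\|^2\le b$ and
$$r_k(j)=u_{sk-j}$$
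for some real scalar input $u$. Thus $s=1$ is the tapped delay line and $s=2$ is the half-symbol-spaced equalizer. The class $\mathcal R_M$ imposes no structure and contains all the others.

*Performance Measures:* With the leakage fully on, the error is propagated by
$$A_k=I-a\,e_{\sigma_k}e_{\sigma_k}^T-r_kr_k^T,$$
which has norm at most one by (2). Let $\gamma_n$ be the supremum of $\|A_{k+n-1}\cdots A_k\|$ over all $k\ge0$ and all sequences in $\mathcal R_s$. The *rate* and the *half-life* are
$$\rho_s(\sigma)=\lim_{n\to\infty}\gamma_n^{1/n},\qquad T_s(\sigma)=\min\{n:\gamma_n\le1/2\},$$
with $\min\emptyset=\infty$. Since $\gamma_n$ is submultiplicative, the limit exists and $\gamma_n\ge\rho_s(\sigma)^n$.

In any $n$ iterations, some tap is visited at most $\lfloor n/M\rfloor$ times. The zero input therefore gives $\gamma_n\ge1-a\lfloor n/M\rfloor$, so that
$$T_s(\sigma)\ge\max\{M,\;M/(2a)\}. \tag{3}$$

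## III. THE HIDING PROBLEM

### A. A Solution That Is Never Leaked

Consider the circular order with $M\ge3$, $w_*=0$, and $\delta_k=0$. Let
$$r_k(j)=\sqrt{\frac{2b}{M}}\,\sin\frac{2\pi(k-j+\frac12)}{M},\qquad w_k(j)=R\Big(1-\cos\frac{2\pi(k-j)}M\Big).$$
The regressors come from a sinusoid in a delay line, and the inspected tap is always zero.

With $\kappa=R\sqrt{2M/b}\,\sin(\pi/M)$, we have $w_{k+1}-w_k=\kappa r_k$ and $r_k^Tw_k=-b\kappa/2$. Hence $w_k$ solves (1) for the constant noise $v$ given by $\sqrt\mu\,v=(1-b/2)\kappa$, and
$$\|w_k\|=\frac{\sqrt{3\mu b}\,|v|}{(2-b)\sin(\pi/M)}. \tag{4}$$
A fixed noise level thus sustains an error that grows linearly with $M$, whatever the thresholds.

### B. Half-Life and Weight Excursions

The following is a version of the standard energy relation [8].

**Lemma 1 (Energy Relation):** Suppose that real or complex vectors satisfy
$$z_{k+1}=A_kz_k+\nu_kr_k+\sqrt a\,\theta_ke_{\sigma_k}. \tag{5}$$
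Then
$$\|z_{k+1}\|^2+|r_k^Tz_k|^2+a|z_k(\sigma_k)|^2\le\|z_k\|^2+|\nu_k|^2+|\theta_k|^2. \tag{6}$$

*Proof:* Let $Q=[\,r_k\;\;\sqrt a\,e_{\sigma_k}]$, $f=(\nu_k,\theta_k)^T$, and $g=Q^Tz_k$. Then $\|Q\|\le1$ and $z_{k+1}=z_k+Q(f-g)$. Therefore
$$\|z_{k+1}\|^2\le\|z_k\|^2+2\operatorname{Re}g^*(f-g)+\|f-g\|^2=\|z_k\|^2+\|f\|^2-\|g\|^2.\qquad\blacksquare$$

This gives a way to bound the half-life from below. Suppose that a solution of (5), with regressors in $\mathcal R_s$, has constant norm $R$, and that $T=T_s(\sigma)$ is finite. At time $T$, the free response has norm at most $R/2$. The forced response then has norm at least $R/2$, and (6) yields
$$\frac{R^2}{4}\le\sum_{k<T}\big(|\nu_k|^2+|\theta_k|^2\big). \tag{7}$$

The half-life also governs the nonlinear algorithm.

**Lemma 2 (Excursions):** Let $T=T_s(\sigma)<\infty$. For regressors in $\mathcal R_s$, every solution of (1) satisfies
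$$\limsup_{k\to\infty}\|w_k-w_*\|\le2\sqrt{T(\mu v_{\max}^2+4aC_2^2)}+2T\delta_{\max}. \tag{8}$$
Conversely, let $w_0=w_*$ and $v_k=0$. Some regressors in $\mathcal R_s$ and some perturbations with $\|\delta_k\|\le\delta_{\max}$ produce an error of norm at least $(T-1)\delta_{\max}/2-2C_2\sqrt{aT}$.

*Proof:* The error $z_k=w_k-w_*$ obeys (5) with the additional term $\delta_k$, where
$$\nu_k=\sqrt\mu\,v_k,\qquad \sqrt a\,\theta_k=(a-\mu\alpha_c)\,w_k(\sigma_k)-a\,w_*(\sigma_k).$$
In particular, $|\theta_k|\le2\sqrt a\,C_2$. Superposition and (6) give
$$\|z_{k+T}\|\le\tfrac12\|z_k\|+\sqrt{T(\mu v_{\max}^2+4aC_2^2)}+T\delta_{\max},$$
which implies (8).

For the converse, note that $\gamma_{T-1}>1/2$. Hence some unforced solution $\bar z$ has norm one at a time $k_0$ and norm above $1/2$ at time $k_0+T-1$. Take $\delta_k=0$ before $k_0$ and $\delta_k=\delta_{\max}\bar z_{k+1}$ from then on. Then $z_{k_0}=0$. At time $k_0+T-1$, the response to $\delta$ is $(T-1)\delta_{\max}\bar z_{k_0+T-1}$, and the response to $\theta$ has norm at most $2C_2\sqrt{aT}$. ∎

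### C. Objectives

Up to constants, the half-life is therefore the worst-case gain from the perturbations $\delta_k$ to the weight error, and its square root controls the effect of noise. We seek the orders that minimize the rate and the half-life, first without and then with shift structure.

## IV. PERFORMANCE ANALYSIS: UNSTRUCTURED REGRESSORS

### A. The Circular Order

Put
$$h=b/2,\qquad c=1-h,\qquad g_1=\dots=g_{M-1}=c,\qquad g_M=c-a>0.$$
Define the $M\times M$ weighted cyclic shift $W$ by $(Wz)_{i+1}=g_iz_i$, with $i\in\{1,\dots,M\}$ read modulo $M$.

For $\rho$ above the spectral radius of $W$, the matrix $(\rho I-W)^{-1}=\sum_{n\ge0}\rho^{-n-1}W^n$ has positive entries. Its norm decreases strictly and continuously from $\infty$ to $0$. Hence there is a unique $\rho_*$ in this range with
$$\|(\rho_*I-W)^{-1}\|=1/h. \tag{9}$$
This is the $h$-pseudospectral radius of $W$ [9].

**Theorem 1 (Rate of the Circular Order):** Under (2),
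$$\rho_M(\sigma^c)=\rho_1(\sigma^c)=\rho_*.$$
The rate is attained on a tapped delay line by an input of period $M$.

*Proof:* See Appendix A. ∎

The circular order thus gains nothing from the delay-line structure. The inspected position moves down the line together with the input samples, so a periodic input can follow it exactly.

### B. Arbitrary Orders

**Theorem 2 (Optimality of the Circular Order):** Under (2), every order, periodic or not, satisfies
$$\rho_M(\sigma)\ge\rho_*.$$
A periodic order attains equality if and only if it is a repeated permutation.

*Proof:* See Appendix B. ∎

**Corollary 1 (Quadratic Half-Life):** The half-life $T_1(\sigma^c)$, and $T_M(\sigma)$ for every $\sigma$, are at least $(M/a+bM^2)/42$. If $\sigma$ is a concatenation of sweeps, then $T_s(\sigma)\le4(M/a+bM^2)$ for every $s$.

*Proof:* For the lower bounds, (3) shows that it suffices to prove $T\ge bM^2/40$ when $bM\ge2\pi$. Put $\varepsilon=\pi^2/(hM^2)\le h$, $\rho=1-\varepsilon$, and $z_i=\sin(\pi i/M)$ for $1\le i\le M$. Since $z_M=0$,
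$$\frac{\|(\rho I-W)z\|^2}{\|z\|^2}=(\rho-c)^2+2\rho c\Big(1-\cos\frac\pi M\Big)\le(h-\varepsilon)^2+h\varepsilon\le h^2.$$
By (9), $\rho_*\ge\rho$. Theorems 1 and 2 now give $1/2\ge\rho_*^T\ge1-T\varepsilon$, so $T\ge bM^2/(4\pi^2)$.

For the upper bound, consider an unforced solution over a sweep $0\le k<M$. Write
$$l_k=z_k(\sigma_k),\qquad \epsilon_k=r_k^Tz_k. \tag{10}$$
Then $z_0(\sigma_k)=l_k+\sum_{m<k}\epsilon_mr_m(\sigma_k)$. By the Cauchy–Schwarz inequality, $\|z_0\|\le\|l\|+\sqrt{bM}\,\|\epsilon\|$. With $K=1/a+bM$, a second application and (6) give
$$\|z_0\|^2\le K\big(a\|l\|^2+\|\epsilon\|^2\big)\le K\big(\|z_0\|^2-\|z_M\|^2\big).$$
Each sweep thus multiplies the squared norm by at most $1-1/K$. Allowing for one incomplete sweep, $T\le M(\lceil K\ln4\rceil+1)\le4MK$. ∎

## V. PERFORMANCE ANALYSIS: SHIFT-STRUCTURED REGRESSORS

### A. Lower Bounds

**Theorem 3 (Limit for All Orders):** Under (2), for every order and every $1\le s\le M$,
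$$T_s(\sigma)\gtrsim M/a+bsM.$$

*Proof:* By (3), it suffices to prove $T_s\gtrsim bsM$ for $s\ge16$. Put $P=\lceil M/s\rceil\le2M/s$ and $N=\lfloor s/16\rfloor\ge s/32$. Divide time into slots of length $2P$, with centers $P,3P,5P,\dots$. Group the slots into blocks of $N$, so that each block has length at most $M/4$.

Choose taps $j_0,j_1,\dots$ successively, so that $j_n$ is not visited in blocks $n-1$ and $n$, and $j_n\not\equiv j_{n-1}\pmod s$. This is possible because at most $M/2+P<M$ taps are excluded at each step.

In block $n$, let
$$z_k=\cos\varphi_k\,e_{j_n}+\sin\varphi_k\,e_{j_{n+1}}.$$
The angle starts at zero, increases by $\pi/(2N)$ at each central iteration, and is otherwise constant. Then $\|z_k\|=1$ and $z_k(\sigma_k)=0$ for all $k$.

At a center $k$, put $\Delta=z_{k+1}-z_k$ and choose the input samples so that $r_k=\sqrt b\,\Delta/\|\Delta\|$. Set all remaining samples to zero. The samples of $r_k$ are in the line only within $P-1$ iterations of $k$, so different slots do not interfere. The other regressors in the slot are truncated shifts of $r_k$ by nonzero multiples of $s$. They have squared norm at most $b$, and they vanish at $j_n$ and $j_{n+1}$ because these taps are incongruent modulo $s$.

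Thus (5) holds with $\theta_k=0$ throughout and $\nu_k=0$ off the centers. At a center, $\Delta^Tz_k=-\|\Delta\|^2/2$, so
$$\nu_k=\Big(1-\frac b2\Big)\frac{\|\Delta\|}{\sqrt b}\le\frac{\pi}{2N\sqrt b}.$$
At most $T/P$ centers precede time $T$. Hence (7) gives $T\ge bPN^2/\pi^2\gtrsim bsM$. ∎

For $s=1$, this bound is linear in $M$. It cannot be approached by visiting the taps in a different fixed sequence.

**Theorem 4 (Limit for Repeated Permutations):** Under (2), every order of period $M$ satisfies
$$T_1(\sigma)\gtrsim\sqrt{b/a}\;M^{3/2}.$$

*Proof:* See Appendix C, which uses an input consisting of two sinusoids. ∎

### B. The Scrambled Order

The key step is to show that a random sweep samples every bilinear form of a certain kind adequately.

**Lemma 3 (Sampling Along a Permutation):** Let $B_{ij}$, $0\le i,j<M$, be real $n_1\times n_2$ matrices of norm at most one. Let $\tau$ be a uniformly random permutation. With probability at least $1-M^{-2}$, all real vectors $p,q$ satisfy
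$$\frac1M\sum_{i,j}(p^TB_{ij}q)^2\lesssim\sum_j(p^TB_{\tau(j),j}\,q)^2+\ln M\,\ln(n_1+n_2)\,\|p\|^2\|q\|^2.$$

This is a one-sided restricted isometry estimate, of the type proved for independent samples in [10] and [11]. The proof, given in Appendix D, adapts the entropic descent of Burstein, Iosevich, and Krause [12] to matrices and permutations.

**Theorem 5 (Near-Optimality of the Scrambled Order):** For all but a fraction $1/M$ of the permutations $\tau$,
$$T_s(\sigma^\tau)\lesssim M/a+bsM\ln^2M$$
simultaneously for all $1\le s\le M$ and all $a,b$ satisfying (2).

*Proof:* Consider an unforced solution over one period, which we may take to be $0\le k<2M$, and use the notation (10). Let $u$ be the vector of input samples occurring in $r_0,\dots,r_{2M-1}$. It has at most $3M^2$ entries. Each of them occurs in $r_{2M-1}$ or in some $r_k$ with $k$ a multiple of $\lfloor M/s\rfloor$. There are at most $6s$ such regressors, so $\|u\|^2\le6sb$.

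For $0\le i,j<M$, define
$$G(i,j)=\sum_{m=j}^{M+i-1}\epsilon_mu_{sm-j}=\epsilon^TB_{ij}u.$$
The matrix $B_{ij}$ has entries $0$ and $1$, with at most one $1$ in each row and column. Hence $\|B_{ij}\|\le1$. These matrices do not depend on $\tau$, $a$, $b$, or the data. We fix $\tau$ for which Lemma 3 holds for all $M$ values of $s$. This excludes at most a fraction $1/M$ of the permutations.

Tap $j$ is leaked at times $j$ and $M+\tau(j)$. Following it from time $j$ gives
$$z_{M+i}(j)=(1-a)\,l_j-G(i,j)-a\,l_{M+\tau(j)}\,\mathbb 1\{\tau(j)<i\}. \tag{11}$$
At $i=\tau(j)$, this reads $G(\tau(j),j)=(1-a)l_j-l_{M+\tau(j)}$. Therefore
$$\sum_jG(\tau(j),j)^2\le2\|l\|^2.$$
Since $\|z_k\|$ is nonincreasing, (11) and Lemma 3 give
$$\|z_{2M}\|^2\le\frac1M\sum_{i=0}^{M-1}\|z_{M+i}\|^2\le3\|l\|^2+\frac3M\sum_{i,j}G(i,j)^2\lesssim\|l\|^2+sb\ln^2M\,\|\epsilon\|^2.$$
By (6), $a\|l\|^2+\|\epsilon\|^2\le\|z_0\|^2-\|z_{2M}\|^2$. Thus
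$$\|z_{2M}\|^2\le K\big(\|z_0\|^2-\|z_{2M}\|^2\big),\qquad K\asymp1/a+sb\ln^2M.$$
Each period multiplies the squared norm by at most $K/(K+1)$, so $T_s\lesssim MK$. ∎

## VI. FILTER DESIGN

For unstructured regressors, the circular order has the best possible rate. Its half-life is also within a constant factor of the optimum in every class when $abM\le1$, by (3) and Corollary 1.

For long delay lines, the scrambled order has the better worst-case growth in $M$. It is optimal up to a factor $O(\ln^2M)$, and up to a constant factor when $abs\ln^2M\le1$. By Corollary 1, it loses only a constant factor if the regressors turn out to be unstructured.

To compare the two on a tapped delay line, fix all parameters except $M$ and let $\delta_{\max}=0$. The circular order admits the persistent error (4), of order $M$. By (8), the scrambled order limits every persistent error to $O(\sqrt M\ln M)$.

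Scrambling requires a table of $M$ addresses, drawn once, and no further arithmetic. Whenever $\|w_k\|_\infty\le C_1$, the update (1) coincides with LMS for every order. The mechanism by which [3] avoids bias is therefore unchanged.

## VII. CONCLUDING REMARKS

We showed that the periodic orders with the best rate for unstructured regressors are exactly the repeated permutations. For fixed $a$ and $b$, all of them are polynomially suboptimal on a tapped delay line, where two alternating sweeps are nearly optimal.

These results concern orders fixed in advance. If each tap is drawn uniformly and independently of the current error, (6) gives a mean-square decay factor of $1-a/M$ per iteration. That guarantee is an average over the draws, whereas Theorem 5 holds for one stored order and every input.

Several points remain open. We do not know whether the logarithmic factor is necessary, or where between $M^{3/2}$ and $M^2$ the best repeated permutation lies. The constants in Theorem 5 are large, and we give no explicit scrambling permutation.

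## APPENDIX A
## PROOF OF THEOREM 1

In Appendices A and B, we write $\rho=\rho_*$ and $D_k=cI-ae_{\sigma_k}e_{\sigma_k}^T$.

*One Iteration:* For any real $z$,
$$\{A_kz:\|r_k\|^2\le b\}=\{D_kz+f:\|f\|\le h\|z\|\}. \tag{A.1}$$
Indeed, $A_k-D_k=hI-r_kr_k^T$ has norm at most $h$. Conversely, given $f$, put $p=hz-f$. The condition on $f$ reads $\|p\|^2\le b\,p^Tz$. The regressor $r_k=p/\sqrt{p^Tz}$, or $r_k=0$ if $p=0$, is then admissible and satisfies $r_kr_k^Tz=p$.

By (9) and the Perron–Frobenius theorem, $(\rho I-W)^{-1}$ has positive unit singular vectors $\phi,\psi$ for the singular value $1/h$. In components,
$$\rho\phi_{i+1}=g_i\phi_i+h\psi_{i+1},\qquad \rho\psi_i=g_i\psi_{i+1}+h\phi_i. \tag{A.2}$$

*Upper Bound:* At time $k$, give tap $k-i\bmod M$ the label $i$. In these coordinates, one iteration takes $z$ to $Wz+f$ with $\|f\|\le h\|z\|$. As is usual for positive systems [13], we use a diagonal norm, namely $\|z\|_*^2=\sum_i(\psi_i/\phi_i)z_i^2$.

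By the Cauchy–Schwarz inequality and the first relation in (A.2),
$$(g_iz_i+f_{i+1})^2\le\rho\phi_{i+1}\Big(\frac{g_iz_i^2}{\phi_i}+\frac{f_{i+1}^2}{h\psi_{i+1}}\Big).$$
Multiplying by $\psi_{i+1}/\phi_{i+1}$ and summing gives
$$\|Wz+f\|_*^2\le\rho\sum_i\frac{g_i\psi_{i+1}+h\phi_i}{\phi_i}\,z_i^2=\rho^2\|z\|_*^2.$$
Hence $\rho_1(\sigma^c)\le\rho_M(\sigma^c)\le\rho$.

*Lower Bound:* Take $z_k(j)=\rho^k\phi_{k-j}$ and $f_k(j)=h\rho^k\psi_{k+1-j}$. By (A.2), $z_{k+1}=D_kz_k+f_k$, and $\|f_k\|=h\|z_k\|$. The regressor constructed for (A.1) has entries $\phi_{k-j}-\psi_{k+1-j}$, times a constant independent of $k$ and $j$. It therefore comes from an input of period $M$ in a tapped delay line. Hence $\rho_1(\sigma^c)\ge\rho$. ∎

## APPENDIX B
## PROOF OF THEOREM 2

*Step 1: A property of the singular vectors.* Put $F_i=g_i\phi_i\psi_{i+1}$, with $F_0=F_M$, and put $\omega_i=\psi_i/\phi_i$. By (A.2),
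$$\rho\phi_i\psi_i=F_i+h\phi_i^2=F_{i-1}+h\psi_i^2. \tag{B.1}$$
We claim that
$$\omega_1>\dots>\omega_M,\qquad F_i>F_M\quad(1\le i<M). \tag{B.2}$$

Equations (A.2) give $\omega_i<\rho/h$ and
$$\rho\omega_i=h+\frac{g_i^2\,\omega_{i+1}}{\rho-h\omega_{i+1}}.$$
The function $\Theta(t)=[h+c^2t/(\rho-ht)]/\rho$ is strictly increasing on $(0,\rho/h)$. We have $\omega_i=\Theta(\omega_{i+1})$ for $i<M$, and $\omega_M<\Theta(\omega_1)$. The differences $\omega_i-\omega_{i+1}$, $1\le i<M$, therefore have a common sign. If they were nonpositive, we would get the contradiction
$$\omega_1\le\omega_M<\Theta(\omega_1)\le\Theta(\omega_2)=\omega_1.$$
This proves the first claim. The increments $F_i-F_{i-1}=h\phi_i^2(\omega_i^2-1)$, $1\le i\le M$, sum to zero and change sign once, from positive to negative. Their proper partial sums are thus positive, which proves the second claim.

*Step 2: An extremal trajectory.* Fix an order and a horizon $n$, and let $\mathbf 1$ be the all-ones vector. Choose entrywise nonnegative matrices $\Delta_k$, with $\|\Delta_k\|\le h$, that maximize
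$$V=\mathbf 1^T(D_{n-1}+\Delta_{n-1})\cdots(D_0+\Delta_0)\mathbf 1.$$
Define positive vectors by $z_0=q_n=\mathbf 1$ and
$$z_{k+1}=(D_k+\Delta_k)z_k,\qquad q_k=(D_k+\Delta_k)^Tq_{k+1}.$$
By (A.1), $z_k$ is an unforced solution for some regressors in $\mathcal R_M$. Hence $V\le M\gamma_n$.

For each $k$, we have $V=q_{k+1}^T(D_k+\Delta_k)z_k$. Comparison with a multiple of $q_{k+1}z_k^T$ shows that $q_{k+1}^T\Delta_kz_k=h\|q_{k+1}\|\|z_k\|$. With $\lambda=\|q_{k+1}\|/\|z_k\|$, equality in the Cauchy–Schwarz inequality forces
$$z_{k+1}=D_kz_k+(h/\lambda)\,q_{k+1},\qquad q_k=D_kq_{k+1}+h\lambda\,z_k.$$
Using entrywise division, define $t_k=q_k/z_k$, $\xi=q_{k+1}/(D_kz_k)$, and $\eta=D_k^2\xi$. Then, entrywise,
$$t_k=\eta+h\lambda,\qquad \frac1{t_{k+1}}=\frac1\xi+\frac h\lambda. \tag{B.3}$$

*Step 3: A potential on sorted vectors.* Write $t[1]\ge\dots\ge t[M]$ for the sorted entries of a vector. Both relations in (B.3) are increasing, so they also hold between sorted entries. Set
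$$\Psi(t)=\sum_i\phi_i\psi_i\ln t[i],\qquad P=\sum_i\phi_i\psi_i.$$
By (B.1), (B.3), and the concavity of the logarithm,
$$\rho\phi_i\psi_i\ln\frac{\phi_i\,t_k[i]}{\rho\psi_i}\ge F_i\ln\frac{\phi_i^2\,\eta[i]}{F_i}+h\phi_i^2\ln\lambda, \tag{B.4}$$
$$\rho\phi_i\psi_i\ln\frac{\psi_i}{\rho\phi_i\,t_{k+1}[i]}\ge F_{i-1}\ln\frac{\psi_i^2}{F_{i-1}\,\xi[i]}-h\psi_i^2\ln\lambda. \tag{B.5}$$
Add these inequalities over $i$. The terms in $\lambda$ cancel because $\|\phi\|=\|\psi\|$. With $\xi[M+1]=\xi[1]$, we obtain
$$E_k:=\rho\big[\Psi(t_k)-\Psi(t_{k+1})-2P\ln\rho\big]\ge\sum_{i=1}^MF_i\ell_i,\qquad \ell_i=\ln\frac{\eta[i]}{g_i^2\,\xi[i+1]}.$$

Only one tap is leaked. Hence at least $i$ of the $i+1$ largest entries of $\xi$ are multiplied by $c^2$ in forming $\eta$, and $\ell_i\ge0$ for $i<M$. Moreover, $\sum_i\ell_i=0$ because $\det D_k=\prod_ig_i$. By (B.2),
$$E_k\ge\sum_{i<M}(F_i-F_M)\,\ell_i\ge0. \tag{B.6}$$

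Since $V=\mathbf 1^Tq_0=\mathbf 1^Tz_n$, the entries of $t_0$ are at most $V$ and those of $t_n$ are at least $1/V$. Summing over $k$ gives
$$0\le\sum_{k<n}E_k\le2\rho P\ln\big(M\gamma_n/\rho^n\big). \tag{B.7}$$
Thus $\gamma_n\ge\rho^n/M$ for all $n$, and $\rho_M(\sigma)\ge\rho$.

*Step 4: Equality.* A repeated permutation becomes the circular order when the taps are renamed. This leaves $\mathcal R_M$ unchanged, so equality holds by Theorem 1.

Conversely, suppose that $\sigma$ has period $N$ and $\rho_M(\sigma)=\rho$. The right side of (B.7) is then $o(n)$. As $n\to\infty$, we can therefore choose windows of $N+M$ consecutive iterations on which $E_k\to0$.

On these windows, all $\ell_i$ tend to zero by (B.6), and so do the gaps in (B.4) and (B.5). Each gap depends only on the ratio of the two numbers being averaged, and it tends to zero only if that ratio tends to one. Consequently,
$$\frac{\eta[i]}\lambda\to\frac{F_i}{\phi_i^2}=\rho\omega_i-h,\qquad \frac{\xi[i]}\lambda\to\frac{\psi_i^2}{F_{i-1}}=\frac{\omega_i}{\rho-h\omega_i}.$$
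Both limits are positive and strictly decreasing in $i$.

For large $n$, the relation $\ell_1\to0$ gives $\eta[1]<c^2\xi[1]$. The leaked tap must therefore carry the largest entry of $\xi$. Its entry in $\eta$ is $g_M^2\xi[1]$, which is the smallest one because $\ell_M\to0$. The other taps keep their relative positions.

By (B.3), $\sigma_k$ thus heads the ranking of the taps by $t_{k+1}$, and moving it to the end gives the ranking by $t_k$. The order therefore cycles through all $M$ taps throughout the window, and $\sigma_{k+M}=\sigma_k$ for $N$ consecutive values of $k$. By periodicity, $\sigma$ is a repeated permutation. ∎

## APPENDIX C
## PROOF OF THEOREM 4

An order that misses a tap has infinite half-life, so we may assume $\sigma_{\tau(j)}=j$ for a permutation $\tau$. If $abM<64$, the claim follows from (3). Otherwise, put $L=\lfloor\sqrt{abM}\rfloor\ge8$. Since $ab\le1/4$, we have $M\ge4L^2\ge32L$.

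*Frequencies:* Let $\zeta=e^{2\pi\mathrm i/M}$, and define
$$\chi_m(j)=\frac{\zeta^{mj}}{\sqrt M},\qquad \kappa(m)=\frac1M\sum_j\zeta^{\tau(j)-mj}.$$
Then $\kappa(0)=0$, and $\sum_{m\bmod M}|\kappa(m)|^2=1$ by Parseval's identity. By averaging, we can choose integers $p\in(L,2L]$ and then $q\in(4L,5L]$ such that
$$|\kappa(-2p)|^2\le1/L,\qquad |\kappa(q-p)|^2+|\kappa(-q-p)|^2\le1/L. \tag{C.1}$$
Put $\Lambda=\{\pm p,\pm q\}$ and $n=p+1$. For $m\in\Lambda\setminus\{p\}$, we have $2L\le|n-m|\le M/4$.

*Amplitudes:* Choose $f_m=f_{-m}>0$ so that
$$\sum_{m\in\Lambda}f_m^2=b,\qquad \sum_{m\in\Lambda}f_m^2\cot\frac{\pi(n-m)}M=0. \tag{C.2}$$
In the second equation, the coefficient of $f_p^2$ is positive and of order $M$. The coefficient of $f_q^2$ is
$$-\frac{\sin(2\pi n/M)}{\sin(\pi(q-n)/M)\,\sin(\pi(q+n)/M)},$$
which is negative and of order $M/L$. Hence (C.2) has a solution, with $f_p^2\asymp b/L$ and $f_q^2\asymp b$.

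Define
$$r_k=\sum_{m\in\Lambda}f_m\zeta^{-mk}\chi_m,\qquad z_k=\sum_{m\in\Lambda}d_m\zeta^{(n-m)k}\chi_m,\qquad d_m=\frac{f_m}{1-\zeta^{n-m}}.$$
The regressors are real and belong to $\mathcal R_1$. The identity $(1-e^{\mathrm it})^{-1}=\frac12+\frac{\mathrm i}2\cot\frac t2$ and (C.2) give
$$z_{k+1}-z_k=-\zeta^{nk}r_k,\qquad r_k^Tz_k=\tfrac b2\,\zeta^{nk}. \tag{C.3}$$
Put $R=|d_p|$. Then $R^2\asymp bM^2/L$, while $|d_m|^2\lesssim bM^2/L^2\asymp R^2/L$ for $m\ne p$.

*A Constant Offset:* Let $g(j)=z_{\tau(j)}(j)$, and let $\Pi$ be the orthogonal projection onto the span of $\{\chi_m:m\in\Lambda\}$. The vector $g$ is a sum of four terms with norms $|d_m|$. The term with index $p$ has coefficient $d_p\,\kappa(m-p)$ along $\chi_m$. By (C.1) and $\kappa(0)=0$,
$$\|\Pi g\|^2\lesssim R^2/L.$$

Set $\hat z_k=z_k-(I-\Pi)g$. The offset is orthogonal to every $z_k$ and $r_k$. Hence $\hat z_k$ satisfies (C.3) and has constant norm at least $R$. Since $z_k$ has period $M$, we also have $\hat z_k(\sigma_k)=(\Pi g)(\sigma_k)$. Therefore $\hat z_k$ solves (5) with
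$$\nu_k=-(1-b/2)\,\zeta^{nk},\qquad \theta_k=\sqrt a\,(\Pi g)(\sigma_k).$$

If $T=T_1(\sigma)$ is finite, then (7) and $T\ge M$ give
$$\frac{R^2}4\le T+\frac{2T}M\,a\|\Pi g\|^2\lesssim T\Big(1+\frac{abM}{L^2}\Big)\lesssim T.$$
Hence $T\gtrsim bM^2/L\ge\sqrt{b/a}\,M^{3/2}$. ∎

## APPENDIX D
## PROOF OF LEMMA 3

We use three known inequalities.

1. *Golden–Thompson:* $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for real symmetric $X,Y$.
2. *Hoeffding:* $\ln\mathsf Ee^{tZ}\le t\,\mathsf EZ+t^2/2$ for real $t$ and a real random variable with $|Z|\le1$.
3. *Carlen–Lieb–Loss* [14, Th. 1.1]: for a uniform permutation $\tau$ and nonnegative functions $f_j$,
$$\mathsf E\prod_jf_j(\tau(j))\le\prod_j\Big(\frac1M\sum_if_j(i)^2\Big)^{1/2}.$$

Let $\Omega=\{0,\dots,M-1\}^2$. For a function $f$ on $\Omega$, write
$$\bar S(f)=\frac1M\sum_{i,j}f(i,j),\qquad S(f)=\sum_jf(\tau(j),j).$$
Fix a set $E\subset\Omega$. The third inequality, with $f_j(i)=\exp(-\mathbb 1_E(i,j))$, gives $\mathsf Ee^{-S(\mathbb 1_E)}\le e^{-0.4\bar S(\mathbb 1_E)}$, because $(1-e^{-2})/2>0.4$. By Markov's inequality,
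$$\mathsf P\{0.4\,\bar S(\mathbb 1_E)>S(\mathbb 1_E)+t\}\le e^{-t}. \tag{D.1}$$

*Step 1: Successive approximation.* We may assume $\|p\|=\|q\|=1$. Put $N=n_1+n_2$ and, for $\omega\in\Omega$,
$$H_\omega=\begin{bmatrix}0&B_\omega\\B_\omega^T&0\end{bmatrix},\qquad v=\frac1{\sqrt2}\begin{bmatrix}p\\q\end{bmatrix},\qquad G(\omega)=v^TH_\omega v=p^TB_\omega q.$$
For a symmetric matrix $Y$, define
$$G_Y(\omega)=\frac{\operatorname{tr}(H_\omega e^Y)}{\operatorname{tr}e^Y},\qquad J(Y)=\ln\operatorname{tr}e^Y-v^TYv.$$
This is the potential of the matrix exponentiated gradient method [15]. It is nonnegative, and $J(0)=\ln N$. Since $\|H_\omega\|\le1$, the first two inequalities give
$$J(Y+tH_\omega)\le J(Y)-t\,[G(\omega)-G_Y(\omega)]+t^2/2.$$

Start from $Y=0$ and run stages $n=0,1,\dots$, keeping $Y$ from one stage to the next as in [12]. In stage $n$, as long as some $\omega$ has $|G(\omega)-G_Y(\omega)|>2^{-n}$, add $\pm2^{-n}H_\omega$ to $Y$, with the sign of $G(\omega)-G_Y(\omega)$. Each move lowers $J$ by at least $4^{-n}/2$. If stage $n$ has $K_n$ moves, then
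$$\sum_n4^{-n}K_n\le2\ln N. \tag{D.2}$$

At the end of stage $n$, put $E_n=\{|G_Y|\ge2\cdot2^{-n}\}$. Then
$$\{|G|\ge3\cdot2^{-n}\}\subset E_n\subset\{|G|\ge2^{-n}\}.$$
Since $|G|\le1$, summing geometric series gives the pointwise bounds
$$\frac{G^2}{27}\le\sum_n4^{-n}\mathbb 1_{E_n}\le\frac43G^2. \tag{D.3}$$

*Step 2: Counting.* Record each move by its point and sign, and record the end of each stage by a separator. The set $E_n$ is determined, without reference to $p$ or $q$, by a word of length $L_n=\sum_{m\le n}(K_m+1)$ over an alphabet of $2M^2+1$ letters.

Apply (D.1) with $t=6L\ln M$ to the set determined by each such word of length $L$. The total failure probability is at most
$$\sum_{L\ge1}\big[(2M^2+1)M^{-6}\big]^L\le\sum_{L\ge1}(M^2+1)^{-L}=M^{-2}.$$
Outside this event, for all $p$, $q$, and $n$,
$$0.4\,\bar S(\mathbb 1_{E_n})\le S(\mathbb 1_{E_n})+6L_n\ln M. \tag{D.4}$$

By (D.2),
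$$\sum_n4^{-n}L_n=\frac43\sum_m4^{-m}(K_m+1)\le\frac43\Big(2\ln N+\frac43\Big).$$
Multiply (D.4) by $4^{-n}$, sum over $n$, and use (D.3). The result is
$$\bar S(G^2)\le90\,S(G^2)+540\,\ln M\,\Big(2\ln N+\frac43\Big),$$
which proves the lemma. ∎
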